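# Quantization Games in a Shared Environment and the Limits of Loss in Translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information can be lost at equilibrium in the network quantization game of Mani, Varshney, and Pentland, for scalar sources, squared error, and noiseless links. Each agent has $M$ words and observes the world directly at least a fraction $1/L$ of the time. Suppose all agents have the same source, with a positive $C^1$ density on $[0,1]$, and each uses an optimal quantizer for what she observes. We show that for large $M$ and $L$ the price of anarchy over directed networks is $\Theta(\min\{L,M^2\})$. The same holds for Nash equilibria of networks in which a received signal has already passed through its receiver with probability at most $M^{-2}$.

The scale $L\asymp M^2$ separates two regimes as $M\to\infty$. Below it, the distribution of the words in use converges to the source. Above it, the possible limits are exactly the mean-preserving contractions of the source, and each is attained by strict Nash equilibria on suitable networks. In particular, agents with identical environments and growing vocabularies can do asymptotically no better than they would with a single word.

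*"Go to, let us go down, and there confound their language, that they may not understand one another's speech."* — Genesis 11:7

## I. Introduction

Much of what people know reaches them second hand, after being put into words several times. If everyone uses the same words, only the first description loses information. Otherwise each retelling may lose a little more. One might expect adaptation to prevent this, at least among people who live in the same world: each fits her vocabulary to the same environment, and each also gains from matching her neighbors.

Mani, Varshney, and Pentland [1] introduced a game in which this expectation can be tested. Agents on a network choose quantizers for a mixture of their own observations and the words of their peers. Under log-concavity and stability assumptions, [1] establishes the existence of equilibria and centroid conditions, and analyzes a distributed Lloyd–Max algorithm on cycle-free networks. It finds that several vocabularies can coexist and that error can grow along chains of agents who lack a shared vocabulary. Its examples of coexistence come from different physical environments, and its stability assumption keeps each agent near the quantizer she would choose alone. It leaves open how large the accumulated error can be at equilibrium, and how far the environment determines the language.

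Here we answer both questions in the worst case over directed networks, for squared error and noiseless links. Let $M$ be the vocabulary size. Let each agent observe the world directly with probability at least $1/L$, so that a signal is quantized at most $L$ times on average. A shared vocabulary achieves distortion $O(M^{-2})$ for every $L$. We show that agents who optimally quantize what they observe have distortion $O(L/M^2)$. The same bound holds at Nash equilibrium when agents rarely hear their own messages back.

Our main result is that this bound is attained, all the way up to distortion of order one, *even when all agents have the same source*. The source may have any positive $C^1$ density on $[0,1]$, including the uniform one. If the density is also log-concave, every cycle-free network leads to a single optimal vocabulary. The diversity and the loss are then due entirely to the loops.

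The construction also characterizes equilibrium languages for large $M$. We describe a language by the distribution of the words in use. When $L/M^2\to0$, the environment determines this distribution in the limit. When $L/M^2\to\infty$, the only surviving constraint is that it be a possible distribution of conditional means of the source.

Two-agent quantization games have Voronoi equilibria [2]. Models of language evolution often lead to a shared vocabulary [3], [4], and the relative roles of environment and culture have been studied by simulation [5]. Cohesive groups are known to sustain different conventions in coordination games [6]. Cohesion plays a part here too, but it is not sufficient, because each word must be the centroid of the signals it represents. Losses from relaying have been studied for requantization [7] and for word-of-mouth learning with exogenous mutation rates [8]. In our setting the mistranslations result from optimal choices, and we measure their cost by the price of anarchy [9].

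The proof starts from a base vocabulary with the desired word distribution and builds at most $M^2$ nearby dialects. For each dialect, we find a mixture of dialects that exactly cancels the corrective effect of first-hand observation. The family is thus self-generating, in a sense reminiscent of repeated games [10]. A variation estimate shows that $O(M^2)$ second-hand signals per observation suffice. A constant factor more, heard from fellow speakers, makes each dialect a unique global best response.

## II. Problem Statement

There are $N$ agents and a stochastic communication matrix $\mathbf P$. Agent $i$ has a physical source $\mu_i$, a probability measure on $[0,1]$. She chooses a *regular quantizer* $q_i$ with at most $M\ge2$ words: its cells are intervals, closed on the right, and each word lies in its own cell.

Write $X_i$ for her true signal, $\hat X_i$ for her observed signal, and $Y_i=q_i(\hat X_i)$ for her word. With probability $P_{ii}$, $X_i=\hat X_i$ is drawn from $\mu_i$. With probability $P_{ij}$, $j\ne i$, the pair $(X_i,\hat X_i)$ is distributed as $(X_j,Y_j)$. Thus each signal can be traced backward along a random path to its first observer. The law of this path does not depend on the quantizers.

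**Assumption 1.** $P_{ii}\ge1/L$ for all $i$, where $L\ge1$.

We call the law $\nu_i$ of $Y_i$ the *language* of agent $i$. It is related to the law $\hat\mu_i$ of $\hat X_i$ by

$$\hat\mu_i=P_{ii}\mu_i+\sum_{j\ne i}P_{ij}\nu_j,\qquad \nu_i=\hat\mu_i\circ q_i^{-1}.\tag{1}$$

Under Assumption 1, which holds throughout, this system is a contraction in total variation and has a unique solution. The *loss* and the *quantization loss* of agent $i$ are

$$\Delta_i=\mathbb E(X_i-Y_i)^2,\qquad \hat\Delta_i=\mathbb E(\hat X_i-Y_i)^2.$$

This is the model of [1] without channel noise. We do not assume that the observed laws are log-concave or that best responses stay near the isolated optima. We treat both solution concepts that appear there.

**Definition 1.** A profile is a *Nash equilibrium* if each $q_i$ minimizes $\Delta_i$ given the other quantizers. It is a *Lloyd–Max equilibrium* if each $q_i$ globally minimizes $\int(x-q(x))^2\,d\hat\mu_i$ with $\hat\mu_i$ held fixed. An equilibrium is *strict* if each minimizer is unique.

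The two concepts can differ because messages return to their senders. The *echo* $\kappa$ of a network is the maximum over $i$ of the probability that the backward path from $i$ revisits $i$.

Our constructions concern a common environment.

**Assumption 2.** All agents have the same source $\mu$, whose density $f\in C^1[0,1]$ is strictly positive.

Let $Q\in C^2[0,1]$ be the quantile function of $\mu$, and let $D_M$ be the least distortion of an $M$-word quantizer for $\mu$. Comparison with the uniform case gives

$$\frac{\min f}{12M^2}\le D_M\le\frac1{4M^2}.\tag{2}$$

Under Assumption 2 every $X_i$ has law $\mu$, so $\Delta_i\ge D_M$. Equality holds for all agents if they share an optimal quantizer. Hence $D_M$ is the social optimum on every network.

A law $\rho$ is a *mean-preserving contraction* of $\mu$, written $\rho\preceq\mu$, if there are $X\sim\mu$ and $Y\sim\rho$ with $\mathbb E[X\mid Y]=Y$. Equivalently [11, Sec. 3.A], the quantile function $Q_\rho$ satisfies

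$$G(t):=\int_0^t(Q_\rho-Q)\ge0\quad(0\le t\le1),\qquad G(1)=0.\tag{3}$$

The set of such laws is closed in the Wasserstein distance $W_1$, which metrizes weak convergence on $[0,1]$.

## III. Main Results

We begin by showing that quantization losses add along chains. The underlying orthogonality is familiar from remote source coding [12] and is used for cycle-free networks in [1].

**Lemma 1.** *Suppose every agent satisfies the centroid condition $\mathbb E[\hat X_i\mid Y_i]=Y_i$. Then $\mathbb E[X_i\mid Y_i]=Y_i$, $\mathbb E[X_i\mid\hat X_i]=\hat X_i$, and*

$$\Delta_i=\mathbb EX_i^2-\mathbb EY_i^2=\hat\Delta_i+\sum_{j\ne i}P_{ij}\Delta_j.\tag{4}$$

*Proof.* Let $b$ be the supremum of $|\mathbb E[(X_i-Y_i)\psi(Y_i)]|$ over agents $i$ and functions $|\psi|\le1$. By the centroid condition,

$$\mathbb E[(X_i-Y_i)\psi(Y_i)]=\mathbb E[(X_i-\hat X_i)\psi(Y_i)]=\sum_{j\ne i}P_{ij}\,\mathbb E[(X_j-Y_j)\psi(q_i(Y_j))].$$

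Thus $b\le(1-1/L)b$, so $b=0$. This proves the first identity. The second follows because $(X_i,\hat X_i)$ is a mixture of pairs with the same property. Equation (4) follows by orthogonality. ∎

**Theorem 1.** *For arbitrary sources, every Lloyd–Max equilibrium satisfies*

$$\max_i\Delta_i\le\frac{L}{12(M-1)^2}.$$

*Every Nash equilibrium satisfies the same bound with $L\kappa$ added on the right.*

*Proof.* We use subtractive dither [13]. Put $\delta=1/(M-1)$. Round the input to the nearest point of $U+\delta\mathbb Z$, with $U$ uniform on $[0,\delta]$, and clip the result to $[0,1]$. Almost surely this is a regular quantizer with at most $M$ words. Before clipping, the error is independent of the input, with mean zero and variance $\delta^2/12$. Clipping cannot increase either loss.

At a Lloyd–Max equilibrium it follows that $\hat\Delta_i\le\delta^2/12$. Optimal quantizers satisfy the centroid condition, so (4) gives

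$$\max_i\Delta_i\le L\max_i\hat\Delta_i\le L\delta^2/12.\tag{5}$$

At a Nash equilibrium, let agent $i$ deviate to the random quantizer. On paths that do not revisit $i$, the pair $(X_i,\hat X_i)$ is unchanged. On the other paths her loss is at most one. Hence $\Delta_i\le\sum_{j\ne i}P_{ij}\Delta_j+\delta^2/12+\kappa$. Take the maximum over $i$. ∎

Without loops, a common log-concave environment prevents any loss in translation.

**Proposition 1.** *Suppose Assumption 2 holds, $f$ is log-concave, and the network has no directed cycles. In every equilibrium of either kind, all agents use the same quantizer and $\Delta_i=D_M$.*

*Proof.* A log-concave density has a unique optimal $M$-word quantizer $q^\circ$ [14]. Suppose everyone upstream of $i$ uses it. Then $q^\circ$ uniquely minimizes the first-hand part of either loss of $i$. It also fixes every word she hears, so the second-hand part takes its least possible value: zero for the quantization loss and $D_M$ for the loss. Induct along the network. ∎

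With loops, the bound of Theorem 1 is attained up to a constant. Call $g\in C^3[0,1]$ *admissible* if $g\ge0$, $g\not\equiv0$, $g$ vanishes near $0$ and $1$, and $Q'+g''>0$. Any sufficiently small multiple of a smooth bump is admissible. For $\theta\in[0,1]$, let $\rho_{\theta g}$ be the law with quantile function $Q+\theta g'$.

**Theorem 2.** *Suppose Assumption 2 holds and $g$ is admissible. There are $c,C>0$, depending only on $f$ and $g$, such that the following hold whenever*

$$M\ge C,\qquad 0\le\theta\le1,\qquad L\ge C(1+\theta M^2).$$

*(a) Some network with at most $2M^2$ agents and $P_{ii}=1/L$ has a strict Lloyd–Max equilibrium in which every agent satisfies*

$$\Delta_i\ge c\theta,\qquad W_1(\nu_i,\rho_{\theta g})\le C/M.\tag{6}$$

*(b) For every $\kappa_0>0$, some finite network with $P_{ii}=1/L$ and echo at most $\kappa_0$ has a strict Nash equilibrium in which every agent satisfies (6). At most $M^2$ distinct quantizers are used.*

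The next two subsections prove this theorem. Constants denoted $c$ and $C$ may change from line to line and do not depend on $M$, $L$, or $\theta$.

### A. A Self-Sustaining Family of Dialects

*The base vocabulary.* The function $h=Q'+\theta g''$ is Lipschitz and takes values in some interval $[h_-,h_+]\subset(0,\infty)$, uniformly in $\theta$. Put $\alpha=h_-/10$ and fix an integer $K$ with $\alpha K\ge h_+^2\max f$. For $M\ge2K+2$ and $0\le s\le M$, define

$$\gamma_s=\frac\alpha2\Big(K^2-\big(K-\min\{s,M-s\}\big)_+^2\Big),\qquad g_s=\theta g(s/M)+\frac{\gamma_s}{M^2}.$$

Note that $g_0=g_M=0$. The base vocabulary puts mass $1/M$ on each of the words

$$z_k=\bar x_k+M(g_k-g_{k-1}),\qquad \bar x_k=M\int_{(k-1)/M}^{k/M}Q,\qquad 1\le k\le M.$$

For $1\le s\le M-1$, the gaps $d_s=z_{s+1}-z_s$ satisfy

$$Md_s=\int_{-1}^1(1-|t|)\,h\Big(\frac{s+t}M\Big)dt+(\gamma_{s+1}-2\gamma_s+\gamma_{s-1}).\tag{7}$$

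The last term lies in $[-\alpha,0]$, so consecutive values of $Md_s$ differ by at most $\alpha+C/M$. For large $M$, therefore,

$$0.9h_-\le Md_s\le h_+,\qquad d_{s\pm1}\le\tfrac54d_s,\qquad z_1,\ 1-z_M\in(0,C/M].\tag{8}$$

Since $\gamma_s\ge\alpha K/2$ for $1\le s\le M-1$, we also have

$$g_s\ge\tfrac12d_s^2\max f.\tag{9}$$

We track mass and first moment together. For a finite measure $\xi$, write

$$S_\xi(a)=\int_{[0,a]}(1,x)\,d\xi(x)\in\mathbb R^2.$$

Put $e_k=(1,z_k)/M$ and $B_s=e_1+\dots+e_s$, with $B_0=0$. With $b_s=Q(s/M)$, the definition of $z_k$ gives

$$B_s=S_\mu(b_s)+(0,g_s).\tag{10}$$

*The dialects.* A *block* is a nonempty set $I=\{s,s+2,\dots,t\}\subset\{1,\dots,M-1\}$. A *dialect* is a pair $\tau=(I,\sigma)$ with $\sigma\in\{\pm\frac19,\pm\frac23\}$. It is *mild* if $|\sigma|=\frac19$ and *strong* otherwise. There are $\lfloor M^2/4\rfloor$ blocks, and so at most $M^2$ dialects.

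The law $\nu_\tau$ is obtained from the base vocabulary by doing the following for each $s\in I$.

- If $\sigma>0$, take a fraction $\sigma$ of the atom at $z_s$ and merge it with the atom at $z_{s+1}$, at their common centroid.
- If $\sigma<0$, take a fraction $|\sigma|$ of the atom at $z_{s+1}$ and merge it with the atom at $z_s$ in the same way.

The pairs involved are disjoint. The receiving word moves toward the other by $d_s/10$ in a mild dialect and by $2d_s/5$ in a strong one. Thus $\nu_\tau$ has $M$ words $y^\tau_1<\dots<y^\tau_M$, with masses in $[\frac1{3M},\frac5{3M}]$. Its first $s$ words have total mass and moment

$$B_s^\tau=\begin{cases}B_s-\sigma e_s,&s\in I,\ \sigma>0,\\ B_s+|\sigma|e_{s+1},&s\in I,\ \sigma<0,\\ B_s,&s\notin I.\end{cases}$$

Let $\bar a^\tau_s=(y^\tau_s+y^\tau_{s+1})/2$ be its nearest-neighbor thresholds.

The next lemma is the central step. It shows that every dialect satisfies the centroid conditions for a suitable mixture of the source and the dialects. We allow the thresholds to vary, as this is needed for Nash equilibrium.

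**Lemma 2.** *Fix a dialect $\tau$ and thresholds $a=(a_s)$ with $|a_s-\bar a_s^\tau|\le d_s/20$. There are weights $w_{\tau\tau'}\ge0$, continuous in $a$, such that the measure*

$$\xi_\tau=\mu+\sum_{\tau'}w_{\tau\tau'}\nu_{\tau'},$$

*with total mass denoted $T_\tau$, has the following properties.*

1. *The $k$th cell of $a$ has $\xi_\tau$-mass $T_\tau\,\nu_\tau(\{y_k^\tau\})$ and $\xi_\tau$-centroid $y_k^\tau$.*
2. *The sum uses a set of dialects that does not depend on $a$. Their words, and those of $\tau$, are at distance at least $d_s/20$ from $a_s$ for every $s$.*

*Proof.* Let $\tau=(I,\sigma)$. In gap $s$, say that the point $z_s+td_s$ has *position* $t$. If $s\in I$, then $\bar a^\tau_s$ has position $\frac9{20}$, $\frac{11}{20}$, $\frac3{10}$, or $\frac7{10}$, for $\sigma=\frac19,-\frac19,\frac23,-\frac23$ respectively. If $s\notin I$, at most one of the two adjacent words has moved. It has moved outward, by at most $d_s/2$ according to (8).

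Hence $a_s$ always has position in $[\frac15,\frac45]$. It is at distance at least $d_s/4$ from the words of $\tau$. It also separates words $s$ and $s+1$ of every mild dialect, with margin at least $d_s/10$.

*Step 1: cancel the environment.* The vectors $e_s,e_{s+1}$ form a basis of $\mathbb R^2$, so there are unique $r_s^\pm$ with

$$S_\mu(a_s)-B_s=r_s^+e_s-r_s^-e_{s+1}.\tag{11}$$

Apply the functional $(m,p)\mapsto xm-p$ with $x=z_{s+1}$ and with $x=z_s$. By (10),

$$r_s^+=\frac{M\phi_s(z_{s+1})}{d_s},\qquad r_s^-=\frac{M\phi_s(z_s)}{d_s},\qquad \phi_s(x)=g_s+\int_{b_s}^{a_s}(x-t)f(t)\,dt.\tag{12}$$

Since $\int_{b_s}^x(x-t)f(t)\,dt\ge0$, we have $\phi_s(x)\ge g_s-\frac12(x-a_s)^2\max f$. By (9), both $r_s^\pm$ are nonnegative.

Extend $r^\pm$ by zero outside $\{1,\dots,M-1\}$. For a block $J=\{s,\dots,t\}$, put

$$\lambda_J^\pm=9\Big(\min_{j\in J}r_j^\pm-\max\{r^\pm_{s-2},r^\pm_{t+2}\}\Big)_+.$$

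Thus $\lambda_J^\pm/9$ is the length of the set of levels $\ell\ge0$ for which $J$ is a maximal block in $\{j:r_j^\pm>\ell\}$. Integrating over levels gives

$$\sum_{J\ni s}\lambda_J^\pm=9r_s^\pm,\qquad \sum_J\lambda_J^\pm=9\sum_s(r_s^\pm-r_{s-2}^\pm)_+.\tag{13}$$

Define

$$\zeta=\mu+\sum_J\big(\lambda_J^+\nu_{(J,1/9)}+\lambda_J^-\nu_{(J,-1/9)}\big),\qquad R=\sum_J(\lambda_J^++\lambda_J^-).$$

By the separation of the mild words, (11), and (13),

$$S_\zeta(a_s)=S_\mu(a_s)+RB_s-r_s^+e_s+r_s^-e_{s+1}=(1+R)B_s.\tag{14}$$

So, on the cells of $a$, the normalized measure $\zeta$ has the masses and centroids of the base vocabulary.

*Step 2: recover the dialect.* Give $\tau$ a partner $\tau^*$ and a weight $\omega$:

$$(\tau^*,\omega)=\big((I,6\sigma),\tfrac15\big)\ \text{ if $\tau$ is mild},\qquad (\tau^*,\omega)=\big((I,-\sigma),2\big)\ \text{ if $\tau$ is strong}.$$

We claim that

$$B_s+\omega S_{\nu_{\tau^*}}(a_s)=(1+\omega)B_s^\tau.\tag{15}$$

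If $s\notin I$, the partner has no word inside gap $s$, and $S_{\nu_{\tau^*}}(a_s)=B_s$. Now let $s\in I$.

- If $\sigma=\frac19$, then $a_s$ has position in $[\frac25,\frac12]$. The partner's words $s$ and $s+1$ have positions $0$ and $\frac35$. The left side of (15) is $B_s+\frac15(B_s-\frac23e_s)=\frac65(B_s-\frac19e_s)$.
- If $\sigma=\frac23$, then $a_s$ has position in $[\frac14,\frac7{20}]$. The partner's word $s$ has position $\frac25$, so it is heard as word $s+1$. The left side of (15) is $B_s+2B_{s-1}=3(B_s-\frac23e_s)$.

Negative $\sigma$ is the mirror image. This proves (15), and the listed positions complete property 2.

Set $\xi_\tau=\zeta+(1+R)\omega\,\nu_{\tau^*}$, so that $T_\tau=(1+R)(1+\omega)$. By (14) and (15), $S_{\xi_\tau}(a_s)=T_\tau B_s^\tau$ for every $s$. All the laws being mixed have the same mean, so also $S_{\xi_\tau}(1)=T_\tau B_M$. Taking successive differences proves property 1. Continuity follows from the formulas. ∎

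The mass $T_\tau$ counts the signals needed per first-hand observation. Because a single dialect acts on a whole block of thresholds, this cost depends on the variation of the rates $r_s^\pm$ rather than on their sum.

**Lemma 3.** *For $a=\bar a^\tau$, we have $T_\tau\le C(1+\theta M^2)$.*

*Proof.* For sequences indexed by $1\le s\le M-1$, put

$$\|u\|=\max_s|u_s|+\sum_{s=1}^{M-3}|u_{s+2}-u_s|.$$

This norm is submultiplicative. By (13), it suffices to prove $\|r^\pm\|\le C(1+\theta M^2)$.

Indicators of blocks have bounded norm, as do samples of a fixed Lipschitz function at spacing $1/M$. So do $\gamma$ and its differences, which are bounded and are constant away from the first and last $K+1$ indices. Hence (7) and (8) give $\|Md\|+\|1/(Md)\|\le C$.

The sequence $\bar a_s^\tau-z_s$ equals $d_s/2$ plus at most two terms. Each is a fixed multiple of $d_{s-1}$, $d_s$, or $d_{s+1}$, times the indicator of a block. Thus $\|M(\bar a^\tau-z)\|\le C$. Moreover,

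$$M(z_s-b_s)=\int_0^1\Big[\theta Mg'\Big(\frac{s-t}M\Big)-(1-t)Q'\Big(\frac{s-t}M\Big)\Big]dt+\gamma_s-\gamma_{s-1}.$$

Let $(x_s)$ be either $(z_s)$ or $(z_{s+1})$. It follows that $A_s=M(\bar a_s^\tau-b_s)$ and $Z_s=M(x_s-b_s)$ have norm at most $C(1+\theta M)$. By (12),

$$M^2\phi_s(x_s)=M^2g_s+A_s\int_0^1(Z_s-tA_s)\,f\big((1-t)b_s+t\bar a_s^\tau\big)\,dt.$$

The argument of $f$ increases with $s$ and stays in $[0,1]$, so the factor involving $f$ has bounded norm. The sequence $(M^2g_s)$ has norm at most $C(1+\theta M^2)$. Dividing by $Md_s$ gives

$$\|r^\pm\|\le C\big(1+\theta M^2+(1+\theta M)^2\big)\le C(1+\theta M^2).\qquad∎$$

### B. From Centroid Conditions to Equilibrium

We next show that conversation with fellow speakers turns the centroid conditions into global optimality. The local part of the argument is a margin estimate of the kind used by Levrard [15, Prop. 5]. We need a global version whose constant is independent of $M$. Write $D(\xi,\mathcal Y)=\int\operatorname{dist}(x,\mathcal Y)^2\,d\xi$.

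**Lemma 4.** *For every $H\ge1$ there is $\eta_0\in(0,\frac12]$ with the following property. Let $\nu=\sum_km_k\delta_{y_k}$ have words $\mathcal Y=\{y_1<\dots<y_M\}$ and nearest-neighbor cells $V_k\subset[0,1]$. Let $\xi$ give $V_k$ mass $m_k$ and centroid $y_k$. Suppose that*

$$\frac1{HM}\le m_k\le\frac HM,\qquad y_{k+1}-y_k\ge\frac1{HM},\qquad |V_k|\le\frac HM,$$

*and that $\xi$ has a density bounded by $H$ within distance $1/(HM)$ of each threshold. If $\hat\mu=(1-\eta)\nu+\eta\xi$ with $0\le\eta\le\eta_0$, then every nonempty $\mathcal Y'\subset[0,1]$ with at most $M$ points satisfies*

$$D(\hat\mu,\mathcal Y')-D(\hat\mu,\mathcal Y)\ge\frac12\sum_km_k\operatorname{dist}(y_k,\mathcal Y')^2.\tag{16}$$

*Proof.* Constants in this proof depend only on $H$. Put $u_k=\operatorname{dist}(y_k,\mathcal Y')$. Since $D(\nu,\mathcal Y)=0$ and $D(\nu,\mathcal Y')=\sum_km_ku_k^2$, it suffices to show

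$$D(\xi,\mathcal Y)-D(\xi,\mathcal Y')\le\frac CM\sum_ku_k^2.\tag{17}$$

Call $k$ *kept* if $u_k\le1/(4HM)$, and *lost* otherwise. For each kept $k$, choose a point $y_k'\in\mathcal Y'$ nearest to $y_k$. These points are distinct and increasing. If $\ell$ indices are lost, then at most $\ell$ points of $\mathcal Y'$ remain unmatched.

Call $V_k$ *disturbed* if one of $k-1,k,k+1$ is lost, or if an unmatched point lies within $2H/M$ of $V_k$. Indices outside $\{1,\dots,M\}$ are ignored. By the spacing of the words, at most $C\ell$ cells are disturbed. Each contributes at most $m_k|V_k|^2\le C/M^3$ to the left side of (17). Since $\ell\le CM^2\sum_ku_k^2$, their total has the required bound.

In an undisturbed cell, the nearest point of $\mathcal Y'$ is one of $y'_{k-1},y'_k,y'_{k+1}$. Replacing $y_k$ by $y_k'$ on the whole cell gains nothing, because $y_k$ is the centroid. The points of $V_k$ that prefer $y'_{k+1}$ to $y'_k$ lie within $(u_k+u_{k+1})/2$ of the old threshold. Their mass is at most $C(u_k+u_{k+1})$, and each gains at most $C(u_k+u_{k+1})/M$ by switching. The same holds at the other end of the cell. Summing over $k$ proves (17). ∎

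*Proof of Theorem 2.* Give each dialect $n\ge2$ speakers, and choose thresholds $\mathbf a=(a^\tau)$ as in Lemma 2. Provided $T_\tau\le L$, define a network by letting each speaker of $\tau$

- observe the source with probability $1/L$;
- hear dialect $\tau'$ with probability $w_{\tau\tau'}/L$;
- hear her own dialect with the remaining probability $1-T_\tau/L$.

Each listening probability is divided evenly among the speakers of that dialect other than herself. She uses the words $y^\tau$ and thresholds $a^\tau$. By Lemma 2, system (1) is solved by the languages $\nu_\tau$ and the observed laws

$$\hat\mu_\tau=\Big(1-\frac{T_\tau}L\Big)\nu_\tau+\frac1L\xi_\tau.\tag{18}$$

By uniqueness these are the actual laws, and all centroid conditions hold.

We first verify (6). Merging atoms decreases the second moment. Lemma 1, Jensen's inequality, and summation by parts therefore give

$$\Delta_i\ge\frac1M\sum_k(\bar x_k^2-z_k^2)=\sum_{s=1}^{M-1}g_s(\bar x_{s+1}-\bar x_s+d_s)\ge\frac{0.9h_-\theta}M\sum_sg(s/M)\ge c\theta.$$

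Also, $z_k$ is within $C/M$ of $Q+\theta g'$ throughout $[\frac{k-1}M,\frac kM]$, and forming a dialect moves mass by at most $C/M$. This gives the bound on $W_1$.

*(a)* Take $n=2$ and $\mathbf a=\bar{\mathbf a}$. By (8) and Lemma 2, the pair $\nu_\tau$, $\xi_\tau/T_\tau$ satisfies the hypotheses of Lemma 4, with $H$ depending only on $f$ and $g$. By Lemma 3, the constant in the theorem can be chosen so that $T_\tau/L\le\eta_0$. Then $y^\tau$ is the unique optimal codebook for (18). The optimal thresholds are unique as well, since $\hat\mu_\tau\ge\mu/L$ and $f>0$.

*(b)* Fix $M$, $L$, and $\theta$. We take $n$ large and adjust $\mathbf a$ to compensate for the echo. By continuity, $T_\tau\le L$ for $\mathbf a$ near $\bar{\mathbf a}$. Each backward step lands on a given agent with probability at most $1/(n-1)$, so $\kappa\le L/(n-1)$.

Describe a deviation by a speaker $i$ of $\tau$ by its words and thresholds, $v=(y',a')$. Let $F_n^\tau(v;\mathbf a)$ be her resulting loss, and let

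$$\hat F^\tau(v;\mathbf a)=\int(x-q_v(x))^2\,d\hat\mu_\tau,$$

where $\hat\mu_\tau$ is the law (18) before the deviation. This law does not depend on $n$ and is continuous in $\mathbf a$ in total variation. Put $v(\mathbf a)=(y^\tau,a^\tau)$ and $\bar v=v(\bar{\mathbf a})$.

By property 2 of Lemma 2, there is a closed box $\mathcal U$ around $\bar v$ such that, for $v\in\mathcal U$ and $\mathbf a$ near $\bar{\mathbf a}$, every link translates word indices by a fixed rule. On $\mathcal U$, the function $\hat F^\tau$ is $C^2$ in $v$, with derivatives continuous in $(v,\mathbf a)$.

Its Hessian at $(\bar v;\bar{\mathbf a})$ is positive definite. Indeed, (16) gives quadratic growth in the words. Since $f>0$, displacing the thresholds from the midpoints of the new words adds a positive multiple of the squared displacement. Shrink $\mathcal U$ so that the Hessian is uniformly positive definite on it for $\mathbf a$ near $\bar{\mathbf a}$.

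Any minimizing sequence for $\hat F^\tau(\cdot\,;\bar{\mathbf a})$ converges to $\bar v$: its words converge by (16), and then its thresholds converge because $f>0$. Hence there are $\delta,\varepsilon>0$ such that, on the box $\mathcal A=\{\mathbf a:\|\mathbf a-\bar{\mathbf a}\|_\infty\le\varepsilon\}$, the preceding properties hold, $v(\mathbf a)$ is interior to $\mathcal U$, and

$$\hat F^\tau(v;\mathbf a)\ge\hat F^\tau(v(\mathbf a);\mathbf a)+\delta\qquad\text{for }v\notin\mathcal U.\tag{19}$$

This includes deviations with fewer than $M$ words. There are finitely many dialects, so $\delta$ and $\varepsilon$ can be common to all.

If the law of $(X_i,\hat X_i)$ were unaffected by the deviation, Lemma 1 would give the loss as $\hat F^\tau$ plus a term independent of $v$. Only paths that revisit $i$ are affected. Therefore

$$F_n^\tau=\hat F^\tau+\text{const}+E_n^\tau,\qquad |E_n^\tau|\le\kappa,$$

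for every deviation.

On $\mathcal U$, the first two derivatives of $E_n^\tau$ are also $O(\kappa)$, uniformly in $\mathbf a$ and $n$. To see this, fix a path. The final word index is a fixed function $\pi$ of the first observer's index. The loss on this path, with or without the effect of the deviation on earlier visits, has the form

$$\sum_k\int_{V_k}(x-y'_{\pi(k)})^2f(x)\,dx.$$

The cells $V_k$ are either fixed or have endpoints $a'$. The first two derivatives of this expression are bounded independently of the path, which proves the claim.

For large $n$, it follows that $F_n^\tau(\cdot\,;\mathbf a)$ is strictly convex on $\mathcal U$. By (19), it is strictly larger outside $\mathcal U$ than at $v(\mathbf a)$. It remains to make $v(\mathbf a)$ a critical point for all dialects at once.

The derivative in the $k$th word is $-2\,\mathbb E[(X_i-Y_i)\mathbf 1\{Y_i=y_k^\tau\}]$, which vanishes for every $\mathbf a$ by Lemma 1. For the thresholds,

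$$\frac{\partial F_n^\tau}{\partial a'_s}(v(\mathbf a);\mathbf a)=\frac{2f(a_s^\tau)}L\,(y^\tau_{s+1}-y^\tau_s)(a_s^\tau-\bar a_s^\tau)+O(\kappa).\tag{20}$$

This is continuous in $\mathbf a$, since the weights are continuous and path lengths have geometric tails. For large $n$, it is negative on the face $a_s^\tau=\bar a_s^\tau-\varepsilon$ of $\mathcal A$ and positive on the opposite face.

The Poincaré–Miranda theorem [16] states that a continuous map on a box has a zero if each component takes opposite signs on the corresponding pair of faces. So all the derivatives (20) vanish at some $\mathbf a\in\mathcal A$. The resulting profile is a strict Nash equilibrium. Taking $n$ large also ensures $\kappa\le\kappa_0$. ∎

### C. Loss in Translation at Equilibrium

The upper and lower bounds now match.

**Corollary 1.** *Under Assumption 2 there is $C$, depending only on $f$, such that for $M,L\ge C$,*

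$$\frac1C\min\{L,M^2\}\le\sup\frac{N^{-1}\sum_i\Delta_i}{D_M}\le C\min\{L,M^2\}.$$

*The supremum is over networks satisfying Assumption 1 and their Lloyd–Max equilibria. The same bounds hold for Nash equilibria of such networks with echo at most $M^{-2}$. In both cases some strict equilibrium attains the lower bound for every agent simultaneously.*

*Proof.* The upper bound follows from Theorem 1, (2), and $\Delta_i\le1$. For the lower bound, fix an admissible $g$ and let $C_0$ be the constant $C$ of Theorem 2. For $L\ge2C_0$, apply that theorem with $\theta=\min\{1,L/(2C_0M^2)\}$ and use (2). ∎

With a common source there is always an efficient equilibrium as well. If a few agents have other sources, the loss can be unavoidable, even without loops.

**Corollary 2.** *Let $\mu$ be as in Assumption 2. For $M,L\ge C$, there is a cycle-free network satisfying Assumption 1 in which at most $M^2$ agents have discrete sources, all others have source $\mu$, and the following holds. Equilibria of both kinds exist, and all of them have average loss at least $c\min\{L/M^2,1\}$. A shared uniform quantizer would give loss at most $1/(4M^2)$. Here $c,C>0$ depend only on $f$.*

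*Proof.* Take $\theta$ as in Corollary 1. Arrange the agents in generations, with one agent per dialect in each. The founder of dialect $\tau$, in generation zero, has $P_{ii}=1$ and source $\nu_\tau$. Each later agent has source $\mu$ and listens to the previous generation, with the probabilities of Theorem 2(a).

The best responses of a founder are the quantizers that reproduce her source exactly. Suppose earlier generations have languages $\nu_\tau$ and satisfy the centroid conditions. An agent in the next generation then observes (18), and by Lemma 1 her two losses differ by a constant. Her unique best response in either sense is her dialect. By induction, this describes all equilibria.

In generation $t$, a signal comes from a founder with probability $(1-1/L)^t$. By (4) and the calculation proving (6), the loss is at least $c\theta-(1-1/L)^t$. Take sufficiently many generations. ∎

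### D. Characterizing the Equilibrium Languages

Let $L=L(M)$. Call a law $\rho$ *attainable* if, for all large $M$, there are networks satisfying Assumptions 1 and 2 with Lloyd–Max equilibria such that $\max_iW_1(\nu_i,\rho)\to0$. Let $\mathcal S$ be the set of attainable laws.

**Theorem 3.** *Suppose Assumption 2 holds and $L/M^2\to\beta\in[0,\infty]$ as $M\to\infty$.*

1. *If $\beta=0$, then $\mathcal S=\{\mu\}$.*
2. *If $0<\beta<\infty$, then $\{\mu\}\subsetneq\mathcal S\subsetneq\{\rho:\rho\preceq\mu\}$.*
3. *If $\beta=\infty$, then $\mathcal S=\{\rho:\rho\preceq\mu\}$. Every such $\rho$ is also attained by strict Nash equilibria. In particular, there are strict Nash equilibria with $\min_i\Delta_i\to\operatorname{Var}(\mu)$, the loss of the best one-word vocabulary.*

*Proof.* By Lemma 1, every Lloyd–Max equilibrium has $\nu_i\preceq\mu$, so every attainable law is a contraction of $\mu$. A single isolated agent shows that $\mu\in\mathcal S$.

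If $\beta=0$, Theorem 1 gives $W_1(\nu_i,\mu)\le\sqrt{\Delta_i}\to0$ uniformly in $i$.

Suppose $0<\beta<\infty$. Theorem 2 with a small fixed $\theta>0$ shows that $\rho_{\theta g}\ne\mu$ is attainable. We claim that the point mass at the mean $m$ of $\mu$ is not. If it were, then $\hat\mu_i\to\delta_m$ uniformly in $i$, since $W_1(\hat\mu_i,\nu_i)\le\hat\Delta_i^{1/2}\to0$. Place $\lfloor M/2\rfloor$ words evenly on $[m-\varepsilon,m+\varepsilon]$ and as many on $[0,1]$. Comparison with this codebook gives

$$\max_i\hat\Delta_i\le\frac{\varepsilon^2+o(1)}{\lfloor M/2\rfloor^2}.$$

As $\varepsilon$ is arbitrary, (5) gives $\max_i\Delta_i\to0$. But (4) gives $\Delta_i\to\operatorname{Var}(\mu)>0$, a contradiction.

Suppose $\beta=\infty$. Theorem 2 with $\theta=0$ and $\theta=1$ attains $\mu$ and every $\rho_g$ with $g$ admissible, by strict equilibria of both kinds. By a diagonal argument, it suffices to approximate any $\rho\preceq\mu$, $\rho\ne\mu$, by such laws.

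Let $G$ be as in (3) and put $\Phi(t)=\int_0^tQ$. For small $\varepsilon>0$, the function $G_\varepsilon=(G-\varepsilon)_+$ is nonzero and vanishes near the endpoints. Moreover,

$$\Phi+G_\varepsilon=\max\{\Phi,\ \Phi+G-\varepsilon\}$$

is convex, so $G_\varepsilon''\ge-Q'$ in the sense of distributions. Let $g=(1-\varepsilon)\,G_\varepsilon*\varphi$, where $\varphi$ is a sufficiently narrow nonnegative mollifier. On the support of $g$,

$$g''\ge-(1-\varepsilon)\,Q'*\varphi>-Q',$$

because $Q'$ is positive and continuous. Thus $g$ is admissible. As $\varepsilon$ and the width of $\varphi$ tend to zero, the convex functions $\Phi+g$ converge uniformly to $\Phi+G$. Their derivatives $Q+g'$ therefore converge almost everywhere to $Q_\rho$, and $\rho_g\to\rho$.

The last assertion follows from (4) with $\rho=\delta_m$. ∎

## IV. Numerical Example

The mechanism behind the strong dialects is visible with four agents, two words, and symmetric communication. Rescale the signal space to $[-1,1]$, let every source be uniform, and take

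$$\mathbf P=\frac1{20}\begin{bmatrix}4&11&0&5\\11&4&5&0\\0&5&4&11\\5&0&11&4\end{bmatrix}.$$

Agents 1 and 2 use the words $-\frac18$ and $\frac58$, with threshold $\frac14$. Agents 3 and 4 use the mirror image. Each community maps both words of the other to a single word, so no information passes between them.

Solving (1), agent 1 uses her words with probabilities $\frac56$ and $\frac16$. She observes

$$\hat\mu_1=\frac15\mu+\frac1{240}\big(10\,\delta_{-5/8}+110\,\delta_{-1/8}+50\,\delta_{1/8}+22\,\delta_{5/8}\big).$$

This law has mean zero. If the cell above a threshold $t$ has mass $p$ and first moment $S$, the centroid quantizer retains variance $V(t)=S^2/(p(1-p))$. The optimal quantizer maximizes $V$. Direct substitution gives the following bounds.

| Threshold | Upper bound on $V(t)$ |
|---|---|
| $t<-5/8$ or $t\ge5/8$ | $9/231<0.0390$ |
| $-5/8\le t<-1/8$ | $(289/16)^2/(19\cdot221)<0.0778$ |
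| $-1/8\le t<1/8$ | $32^2/(93\cdot147)<0.0750$ |
| $1/8\le t<5/8$ | $5/64=0.078125$ |

In the last range,

$$\frac5{64}-V(t)=\frac{3(1-4t)^2(91-12t-24t^2)}{8(46-24t)(194+24t)},$$

so $t=\frac14$ is the unique optimum. By symmetry, the profile is a strict Lloyd–Max equilibrium.

Every agent has loss $\frac13-\frac5{64}=\frac{49}{192}$. A shared two-word vocabulary would give $\frac{16}{192}$, and a single word would give $\frac{64}{192}$. More than two thirds of the value of the second word is lost, although one signal in five is observed first hand.

## V. Conclusion

A common environment and individually optimal choices do not guarantee an informative language. For a common positive $C^1$ source and large $M$ and $L$, the worst Lloyd–Max equilibria are a factor of order $\min\{L,M^2\}$ from the optimum, and so are the worst Nash equilibria of networks with small echo. Once $L/M^2\to\infty$, a suitable network can sustain any limiting word distribution consistent with words being conditional means.

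Several questions remain. Our general construction uses directed networks with carefully chosen weights, and we do not know whether the same threshold holds for symmetric or random networks. We have not shown that the equilibria of Theorem 2 attract the distributed Lloyd–Max dynamics. We also do not know whether the echo term in Theorem 1 can be removed under Assumption 2. Finally, it would be interesting to determine the attainable languages exactly when $L/M^2$ has a finite positive limit.

## References

[1] A. Mani, L. R. Varshney, and A. Pentland, "Quantization games on social networks and language evolution," *IEEE Trans. Signal Process.*, vol. 69, 2021; arXiv:2006.00584.

[2] G. Jäger, L. P. Metzger, and F. Riedel, "Voronoi languages: Equilibria in cheap-talk games with high-dimensional types and few signals," *Games Econ. Behav.*, vol. 73, 2011.

[3] M. A. Nowak and D. C. Krakauer, "The evolution of language," *Proc. Natl. Acad. Sci. USA*, vol. 96, 1999.

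[4] A. Baronchelli, M. Felici, V. Loreto, E. Caglioti, and L. Steels, "Sharp transition towards shared vocabularies in multi-agent systems," *J. Stat. Mech.*, P06014, 2006.

[5] L. Steels and T. Belpaeme, "Coordinating perceptually grounded categories through language: A case study for colour," *Behav. Brain Sci.*, vol. 28, 2005.

[6] S. Morris, "Contagion," *Rev. Econ. Stud.*, vol. 67, 2000.

[7] A. S. Cohen, S. C. Draper, E. Martinian, and G. W. Wornell, "Stealing bits from a quantized source," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[8] M. O. Jackson, S. Malladi, and D. McAdams, "Learning through the grapevine: The impact of noise and the breadth and depth of social networks," arXiv:1812.03354.

[9] E. Koutsoupias and C. Papadimitriou, "Worst-case equilibria," in *Proc. STACS*, 1999.

[10] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, 1990.

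[11] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

[12] J. K. Wolf and J. Ziv, "Transmission of noisy information to a noisy receiver with minimum distortion," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[13] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[14] A. V. Trushkin, "Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[15] C. Levrard, "Quantization/clustering: When and why does $k$-means work?" arXiv:1801.03742.

[16] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, 1997.
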